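# Network error correction with a bounded number of feedback bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the four-node zig-zag network with $z$ adversarial links when its feedback link, which the adversary may also corrupt, carries only one of $k$ signals during a block of arbitrary length. For $n\ge 2z$ upstream links of capacity $a$ and $m\ge 2z$ downstream links of capacity $c<a$, we determine the zero-error capacity for every $z$ and every $k$. It is the least of four explicit bounds. Each additional signal raises the capacity by the whole downstream capacity $mc$ until one of the other three bounds intervenes. If $a\le 2c$, one bit achieves the limit of the capacity as the feedback rate decreases to zero. If $z\ge4$ and $2a\le\min\{mc,z(a-c)\}$, one bit is as good as unlimited feedback, and it can double the capacity. The codes consist of integer matrices with a common Gram matrix.

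## I. Introduction

Network error correction goes back to Yeung and Cai [1], [2]. When all links have unit capacity and an adversary controls $z$ of them, the capacity is the minimum cut less $2z$, and linear codes attain it. Links that cross a cut backwards play no part in this answer.

Kim, Ho, Effros and Avestimehr [3] showed that such feedback links matter once capacities are unequal. Their basic example is the four-node zig-zag network, which they solved for sufficiently large feedback capacity. In the version studied here, the source reaches a node $A$ through $n$ links of capacity $a$, a node $B$ reaches the sink through $m$ links of capacity $c<a$, and one feedback link runs from $A$ to $B$. Node $B$ knows the message, and the sink knows what $A$ receives. Yang, Ho and Huang [5], continuing [4], treated a feedback link of small capacity $b$. They proved the upper bound $(n-z)a+(m-z)c+b$ and gave a strategy for reaching it under conditions on the parameters. Kosut, Tong and Tse [6] studied the related problem of adversarial nodes.

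As $b\to0$, the bound of [5] stays $z(a-c)$ above the capacity without feedback, which is $(n-2z)a+mc$ for $n\ge2z$. The strategy of [5] also uses rare alarm signals that are not charged to the rate. Thus the rate of the feedback link does not account for all of its benefit. In this paper we ask what a fixed number of feedback bits is worth. Let $C_k$ be the capacity when $A$ sends one of $k$ signals in the entire block, so that $k=2$ means one bit.

**Theorem 1.** *Let $z,k\ge1$, $n,m\ge2z$ and $a>c>0$. Put $\ell=\lceil k/2\rceil$ and*

$$
\begin{aligned}
UB_1&=(n-2z)a+kmc, & UB_2&=(n-2z+2)a+mc,\\
UB_3&=(n-z)a+(m-z)c, & UB_4&=(n-z-1)a+\ell(m-z+2)c .
\end{aligned}
$$

*Then $C_k=\min\{UB_1,UB_2,UB_3,UB_4\}$, where $UB_4$ is omitted if $z=1$.*

For example, if $z=4$, $n=m=8$, $a=4$ and $c=1$, one bit raises the capacity from $8$ to $16$, and no amount of feedback raises it further.

The bound $UB_2$ comes from [3], and $UB_3$ is the bound of [4], [5] at $b=0$. The idea that a receiver can name a hash function separating its candidates is due to Orlitsky [7], and $UB_1$ adapts his argument of listing all possible replies. The bound $UB_4$ combines pigeonhole arguments used for perfect hashing [8] and list decoding [9]. Small amounts of noiseless feedback for point-to-point adversarial channels are studied in [10], [11].

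Our codebooks use Behrend's restriction to a sphere [12], in the manner of the polytope codes of [6], [13], where failed inner-product checks locate errors. We also use a Wronskian argument of Guruswami and Kopparty [14] and the truncated monomial spaces of Cadambe and Jafar [15]. Wei and Ge [16] use solution-free sets of integers to build large perfect hash families, which separate sets of bounded size. In our problem, node $A$ may face exponentially many candidates. The main new step is to show that the inner products seen by $A$ force the failures of different signals to share a direction, apart from one configuration that we treat separately.

## II. Preliminary

The $n$ links into $A$ are *upstream*, and the $m$ links out of $B$ are *downstream*. As in [3], [5], the connections from the source to $B$ and from $A$ to the sink are unbounded and reliable. We assume $n,m\ge2z$ and $a>c>0$ throughout. Logarithms are binary.

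In a code of block length $N$, an upstream link carries one of $\lfloor2^{Na}\rfloor$ symbols, a downstream link carries one of $\lfloor2^{Nc}\rfloor$ symbols, and the feedback link carries a *signal* in $[k]=\{1,\dots,k\}$. For a message $w$, the source sends $x_i(w)$ on upstream link $i$. Node $A$ receives $y=(y_1,\dots,y_n)$ and sends a signal $f(y)$. On receiving a signal $\varphi$, node $B$ sends $x'_e(w,\varphi)$ on downstream link $e$. The sink sees $y$ and the downstream outputs.

**Definition 1.** A code is *$z$-error correcting* if the sink recovers every message whenever the outputs of at most $z$ of these $n+m+1$ links are changed arbitrarily. The capacity $C_k$ is the upper limit, as $N\to\infty$ with $k$ fixed, of $N^{-1}$ times the logarithm of the largest number of messages in such a code.

We write $R_k$ for the minimum in Theorem 1.

## III. New upper bound

The first three bounds confuse a fixed pair of messages. The fourth uses three messages. The adversary makes $A$ receive a word consistent with all three, in such a way that half of the signals fail on one pair and the remaining signals fail on another.

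**Theorem 2.** *The number of messages in a $z$-error correcting code is at most each of $2^{N\cdot UB_1}$, $2^{N\cdot UB_2}$ and $k\,2^{N\cdot UB_3}$. If $z\ge2$, it is also at most $2\cdot2^{N\cdot UB_4}$.*

*Proof.* If the first bound fails, two messages $w\ne w'$ agree on all upstream links $i>2z$, and on all downstream links for every signal. Let $y$ equal $x(w')$ on links $1,\dots,z$ and $x(w)$ elsewhere. Either message produces $y$ with at most $z$ errors, and the downstream outputs then coincide.

If the second bound fails, two messages agree on upstream links $i>2z-2$, and on all downstream links for the signal $1$. In both transmissions the adversary sets the feedback output to $1$ and repeats the first attack with $z-1$ upstream errors.

If the third bound fails, two messages $w\ne w'$ have the same error-free signal, agree on upstream links $i>z$, and agree on downstream links $e>z$ for that signal. The transmission of $w'$ with $x(w')$ changed to $x(w)$ is then indistinguishable from a transmission of $w$ with $z$ downstream errors.

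For the fourth bound, partition $[k]$ into sets $K_1,K_2$ of size at most $\ell$. For $j=1,2$, let $\pi_j(w)$ list $x_i(w)$ for $i>z+1$, and $x'_e(w,\varphi)$ for $e>z-2$ and $\varphi\in K_j$. Each $\pi_j$ takes at most $2^{N\cdot UB_4}$ values, so at most this many messages are alone in their fibre. If the bound fails, there are therefore messages $w$ and $w_1,w_2\ne w$ with $\pi_j(w_j)=\pi_j(w)$. Put

$$y=(x_1(w_1),\,x_2(w_2),\,x_3(w),\dots,x_n(w)),$$

and choose $j$ with $f(y)\in K_j$. The message $w_j$ produces $y$ with errors on the $z$ links $\{1,\dots,z+1\}\setminus\{j\}$. The message $w$ produces $y$ with errors on links $1$ and $2$. Errors on its first $z-2$ downstream links then make the two observations identical. ∎

Hence $C_k\le R_k$. For $z=2$, $n=m=4$, $a=7$ and $c=1$, the values $R_1,\dots,R_5$ are $4,8,12,15,16$. The value $15$ comes from $UB_4$ alone.

## IV. Preliminary for the achievable strategy

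### A. Comparison of the bounds

Write $R_k=(n-2z)a+mc+\Gamma$. The gain over no feedback is

$$\Gamma=\min\{(k-1)mc,\ 2a,\ z(a-c),\ \Gamma_4\},\tag{1}$$

where $\Gamma_4=a+(z-2)(a-c)+(\ell-1)(m-z+2)c$ is omitted for $z=1$.

Let $C(b)$ be the capacity with feedback of rate $b>0$. Theorem 2 also applies when $k$ grows with $N$, so $C_k\le C(b)\le\min\{UB_2,UB_3+b\}$ for every fixed $k$. Theorem 1 therefore shows that $C(0+)=\min\{UB_2,UB_3\}$, and that finitely many signals attain this value. To count them, put

$$k_0=1+\left\lceil\frac{\min\{2a,z(a-c)\}}{mc}\right\rceil .$$

**Category 1: $z=1$ or $z\ge4$.** For $z\ge4$, the term $\Gamma_4$ is at least the average of $2a$ and $z(a-c)$, so it is redundant. The least number of signals is $k_0$.

**Category 2: $z=3$.** The term $\Gamma_4$ can matter only when $k=2$ and $a>2c$. The least number of signals is $k_0$ if $a\le2c$, and $\max\{k_0,3\}$ otherwise.

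**Category 3: $z=2$.** The least number of signals is the least $k\ge k_0$ with $(\lceil k/2\rceil-1)mc\ge a-2c$.

In every category, $a\le2c$ gives $R_k=\min\{UB_2,UB_3\}$ for all $k\ge2$. If $z\ge4$ and $2a\le\min\{mc,z(a-c)\}$, then $R_2=UB_2$, which is an upper bound for any amount of feedback.

### B. Linear schemes

A *scheme of rate $R$* consists of integer matrices $X_i$, one for each upstream link, and $Y_{\varphi,e}$, one for each signal and downstream link. All have $d$ columns. For some $\lambda>0$, each $X_i$ has at most $\lambda a$ rows, each $Y_{\varphi,e}$ has at most $\lambda c$ rows, and $d\ge\lambda R$.

The *support* of $v\in\mathbb C^d$ is $\{i:X_iv\ne0\}$, and $s(v)$ is its size. Let $t_\varphi(v)$ be the number of links $e$ with $Y_{\varphi,e}v\ne0$. We call $v$ *$\varphi$-light* if $v\ne0$ and $s(v)+t_\varphi(v)\le2z$. For a subspace $\Pi\subseteq\mathbb C^d$, put $\sigma(\Pi)=\sum_i\dim X_i\Pi$.

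**Definition 2.** A scheme is *admissible* if it has the following properties.

- **(P1)** Every $\varphi$-light vector has $s(v)\ge z+1$ and $s(v)+t_\varphi(v)\ge2z-1$.
- **(P2)** No vector is light for all $k$ signals.
- **(P3)** No nonzero vector with $s(v)\le z+1$ has $t_\varphi(v)\le z-2$ for $\ell$ different signals.
- **(P4)** Let $\varphi\ne\psi$, and let a two-dimensional space $\Pi$ contain a $\varphi$-light vector $v$ and a $\psi$-light vector $v'$. Suppose that $v,v'$ span $\Pi$, or that every nonzero vector of $\Pi$ has nonempty support. Then
$$\sigma(\Pi)>\max\{2z,\ 4z-4-t_\varphi(v)-t_\psi(v')\}.$$

**Lemma 1.** *For $0<R<R_k$ there is an admissible scheme of rate $R$.*

*Proof.* Let $d=\lceil\lambda R\rceil$, and identify $\mathbb C^d$ with the polynomials of degree less than $d$. Index the $n+km$ matrices by $j$, and let $r_j\in\{a,c\}$ be the corresponding capacity. Let matrix $j$ output the first $\lfloor\lambda r_j\rfloor$ Taylor coefficients at the integer $j$.

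Let $\Pi$ have dimension $\rho\in\{1,2\}$, and let it meet the kernel of matrix $j$ in dimension $\kappa_j$. The Wronskian of a basis of $\Pi$ is a nonzero polynomial of degree at most $\rho\lambda R$. It vanishes at $j$ to order at least $\kappa_j(\lambda r_j-2)$. Thus, for large $\lambda$,

$$\sum_j\kappa_jr_j\le\rho R+\frac{4(n+km)}{\lambda}<\rho R_k.\tag{2}$$

For $\rho=1$, this says that every $v\ne0$ satisfies

$$(2z-s(v))a+\sum_\varphi(m-t_\varphi(v))c-mc<\Gamma.\tag{3}$$

Keeping one signal in (3) gives $(2z-s)a-t_\varphi c<\Gamma$. If $v$ is $\varphi$-light, the left side is at least $(2z-s)(a-c)$, so $s>z$ by (1). If $s+t_\varphi\le2z-2$, the left side is at least $2a$, which is impossible. This proves (P1).

If $v$ is light for all signals, put $t=2z-s(v)\in[0,z]$. The left side of (3) is at least $ta+k(m-t)c-mc$. This affine function of $t$ equals $(k-1)mc$ at $t=0$ and is at least $z(a-c)$ at $t=z$. It is therefore at least $\Gamma$, which proves (P2). A violation of (P3) would make the left side of (3) at least $\Gamma_4$.

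In the situation of (P4), write $t=t_\varphi(v)+t_\psi(v')$. Then (2) gives $(4z-\sigma)a-tc<2\Gamma$, and (P1) gives $t\le2z$. The left side is at least $2z(a-c)$ if $\sigma\le2z$, and at least $4a$ if $\sigma\le4z-4-t$. Both contradict (1). ∎

## V. Encoding

Fix an admissible scheme of rate $R$. Among the matrices $w\in\{1,\dots,q\}^{d\times L}$, the product $ww^T$ takes at most $(Lq^2)^{d^2}$ values. Let $G$ be a most frequent value. The codebook is

$$\mathcal C=\{w:ww^T=G\},\qquad|\mathcal C|\ge q^{dL}(Lq^2)^{-d^2}.$$

The source sends $X_iw$ on upstream link $i$. On receiving $\varphi$, node $B$ sends the pair $(\varphi,Y_{\varphi,e}w)$ on downstream link $e$.

Each entry of these matrices takes at most $Kq$ values, where $K$ depends only on the scheme. Hence the symbols fit on the links if

$$L=\left\lfloor\frac{N-(\log k)/c}{\lambda\log(Kq)}\right\rfloor .$$

With this choice,

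$$\liminf_{N\to\infty}\frac{\log|\mathcal C|}{N}\ge\frac{R\log q}{\log(Kq)}.\tag{4}$$

Node $A$ reads its $i$th input as a matrix $y_i$ of the same shape as $X_iw$, reading unused symbols as the zero matrix. For a codeword $w$, put $S(w)=\{i:y_i\ne X_iw\}$.

**Definition 3.** A *witness against $\varphi$* is a pair of distinct codewords $w,w'$ such that the sets $S=S(w)$, $S'=S(w')$ and $T=\{e:Y_{\varphi,e}w\ne Y_{\varphi,e}w'\}$ satisfy

$$|S|\le z,\qquad|S'|\le z,\qquad|S|+|S'|+|T|\le2z .$$

Node $A$ sends a signal against which there is no witness. The next section shows that the scheme can be chosen so that such a signal always exists. We make no claim about computational efficiency.

## VI. Error signaling

### A. Preliminary for error signaling

Fix $y$ and define

$$E_{ij}=X_iGX_j^T-y_iy_j^T .$$

Let $H$ be the graph whose edges are the pairs $i\ne j$ with $E_{ij}\ne0$, with isolated vertices omitted. For sets of links $I,J$, we write $X_I$ and $E_{IJ}$ for the corresponding block matrices. Column spaces, denoted by $\operatorname{col}$, are taken over $\mathbb C$.

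For a witness $(w,w')$, put

$$P=S\setminus S',\qquad Q=S'\setminus S,\qquad O=S\cap S',$$

$$\delta=w-w',\qquad W=\operatorname{col}\delta,\qquad M=G-w'w^T .$$

Exchanging $w$ and $w'$ exchanges $P$ and $Q$, transposes $M$, and preserves $W$.

**Lemma 2.** *A witness against $\varphi$ has the following properties.*

1. *$M+M^T=\delta\delta^T$ and $\operatorname{col}M=\operatorname{col}M^T=W$. Moreover, $E_{ij}=X_iMX_j^T$ for $i\in P$ and $j\in Q$.*
2. *Every nonzero $v\in W$ is $\varphi$-light and has $t_\varphi(v)\le|T|$. Its support lies in $S\cup S'$ and misses at most $1-|O|$ links of this set. In particular, $|O|\le1$ and $|S\cup S'|\ge z+1$. Both $X_P$ and $X_Q$ are injective on $W$.*
3. *The edges of $H$ that avoid $O$ join $P$ to $Q$, and every vertex of $P\cup Q$ lies on one. If $|O|=1$, they form the complete bipartite graph on $(P,Q)$.*

*Proof.* Since $ww^T=w'w'^T=G$, we have

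$$M=\delta w^T=-w'\delta^T.\tag{5}$$

This gives $M+M^T=\delta\delta^T$ and shows that both column spaces lie in $W$. If a real vector $p$ has $p^TM=0$ or $p^TM^T=0$, then $\|\delta^Tp\|^2=2p^TMp=0$. So both column spaces equal $W$. For $i\in P$ and $j\in Q$ we have $y_i=X_iw'$ and $y_j=X_jw$, which gives the formula for $E_{ij}$.

A nonzero $v\in W$ has support in $S\cup S'$ and $t_\varphi(v)\le|T|$. Since $|S\cup S'|+|T|\le2z-|O|$, it is $\varphi$-light, and (P1) bounds the number of missed links. Also by (P1), its support cannot lie in $S$ or in $S'$. This gives the injectivity.

If $i,j\notin S$ or $i,j\notin S'$, then $E_{ij}=0$. Thus an edge avoiding $O$ joins $P$ to $Q$. For $i\in P$ we have $X_i\delta\ne0$, so $X_iM\ne0$. The rows of $X_iM$ lie in $W$, so $E_{iQ}=X_iMX_Q^T\ne0$. Vertices of $Q$ are symmetric. If $|O|=1$, each $X_j$ with $j\in Q$ is injective on $W$ by part 2, and hence each $E_{ij}$ is nonzero. ∎

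We call a witness *split* if $O=\emptyset$, and *overlapping at $o$* if $O=\{o\}$. Its *core* is the graph of edges of $H$ that avoid $O$. The core of a split witness is $H$ itself.

For disjoint sets $I,J$, say that a subspace $Z$ *fits* $(I,J)$ if $X_I$ maps $Z$ bijectively onto $\operatorname{col}E_{IJ}$ and $X_J$ maps $Z$ bijectively onto $\operatorname{col}E_{JI}$. These target spaces depend only on $y$. By part 1 of Lemma 2,

$$W\text{ fits }(I,J)\quad\text{if }I\subseteq P,\ J\subseteq Q,\text{ and }X_I,X_J\text{ are injective on }W.\tag{6}$$

### B. Error signal analysis

We now compare witnesses against different signals, marking their data by subscripts.

**Lemma 3.** *Let $\varphi\ne\psi$. Suppose that $Z\subseteq W_\varphi$ and $Z'\subseteq W_\psi$ both fit $(I,J)$, and are supported in sets $\Omega$ and $\Omega'$ containing $I\cup J$. If*

$$|\Omega|+|\Omega'|-|I|-|J|\le\max\{2z,\ 4z-4-|T_\varphi|-|T_\psi|\},\tag{7}$$

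*then $Z=Z'$.*

*Proof.* There are linear bijections $\alpha,\beta:Z\to Z'$ with $X_I\alpha v=X_Iv$ and $X_J\beta v=X_Jv$. Both fix $Z_0=Z\cap Z'$ pointwise. Suppose $Z_0\ne Z$. An eigenvector of $\beta^{-1}\alpha$ on $Z/Z_0$ gives

$$\alpha v=\mu\beta v+v_0,\qquad v\in Z\setminus Z_0,\quad v_0\in Z_0 .$$

If $\mu\ne1$, replacing $v$ by $v+v_0/(\mu-1)$ removes $v_0$. So we may assume that $v_0=0$ or $\mu=1$.

If $v_0=0$, let $\Pi$ be spanned by $v$ and $\alpha v$. These are independent because $v\notin Z'$. They satisfy $X_I\alpha v=X_Iv$ and $X_J\alpha v=\mu X_Jv$.

If $v_0\ne0$, let $\Pi$ be spanned by $v_0$ and $u=\alpha v-v$. Here $X_Iu=0\ne X_Iv_0$ and $X_Ju=X_Jv_0\ne0$. Thus $\Pi$ is two-dimensional, and its nonzero vectors have nonempty support. The vector $v_0$ is light for both signals.

In both cases (P4) applies to $\Pi$, and $\dim X_i\Pi\le1$ for $i\in I\cup J$. Moreover, $\Pi\subseteq Z+Z'$ contains a nonzero vector of each of $Z$ and $Z'$. So $\dim X_i\Pi$ is at most $1$ outside $\Omega\cap\Omega'$, and is $0$ outside $\Omega\cup\Omega'$. Hence $\sigma(\Pi)$ is at most the left side of (7), contradicting (P4). Therefore $Z\subseteq Z'$, and the dimensions are equal. ∎

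**Lemma 4.** *Suppose the edges of $H$ avoiding some link $o$ form a complete bipartite graph on nonempty sets $(I,J)$. Then the space $W$ of any split witness contains a subspace that fits $(I,J)$ and is supported in $I\cup J\cup\{o\}$.*

*Proof.* By symmetry we may assume $I\subseteq P$, $J\subseteq Q$ and $o\notin P$. Every edge at a vertex of $Q\setminus\{o\}$ then avoids $o$. Consequently $Q\subseteq J\cup\{o\}$, and $E_{iJ}=0$ for $i\in P\setminus I$.

Take $Z=\operatorname{col}(MX_J^T)$. Then $X_iZ=0$ for $i\in P\setminus I$, which gives the claim about the support. It also shows that $X_I$ is injective on $Z$, because $X_P$ is. Its image is $\operatorname{col}E_{IJ}$. On the other side,

$$X_JZ\subseteq X_JW=\operatorname{col}E_{JP}=\operatorname{col}E_{JI}.$$

If a real vector $p\in\operatorname{col}X_J^T$ has $X_JMp=0$, then $p^TMp=0$. Hence $\delta^Tp=0$, and $Mp=0$ by (5). So $X_J$ is injective on $Z$. It is onto $\operatorname{col}E_{JI}$ because $E_{JI}=E_{IJ}^T$ has rank $\dim Z$. ∎

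**Lemma 5.** *Suppose there is a witness against every signal, and choose one for each. Then $z=2$, $k\ge3$, and $H$ is a triangle. Every chosen witness overlaps at a vertex of the triangle and has $T=\emptyset$. All three vertices occur, and witnesses overlapping at the same vertex have the same space $W$.*

*Proof.* By (P2),

$$\bigcap_\varphi W_\varphi=0.\tag{8}$$

**Case 1: all witnesses are split.** If $H$ is connected, its bipartition $(P,Q)$ is unique up to order. Every $W_\varphi$ fits it by (6). Lemma 3 with $\Omega=\Omega'=P\cup Q$ makes all these spaces equal, contrary to (8).

Suppose $H$ is disconnected, and take any of the witnesses. For $j\in Q$, a nonzero column of $MX_j^T$ vanishes on every link of $P$ not adjacent to $j$. By Lemma 2 there is at most one such link. The same holds with the sides exchanged. Every component meets both sides, so $H$ consists of two disjoint edges, and $z\ge2$. Apply Lemma 4 with $o$ an end of one edge. Each $W_\varphi$ contains a nonzero subspace that fits the other edge and is supported on three links. Since $3+3-2\le2z$, Lemma 3 makes these subspaces equal, again contrary to (8).

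**Case 2: some witness is overlapping.** We first record two consequences of Lemma 3.

(i) *If the witness against $\varphi$ is overlapping and the one against $\psi$ is split, then $W_\varphi\subseteq W_\psi$.* Compare $W_\varphi$ with the subspace given by Lemma 4 for $(I,J)=(P_\varphi,Q_\varphi)$. The left side of (7) is $|I|+|J|+2\le2z$.

(ii) *Two overlapping witnesses whose cores share an edge $ij$ have the same space.* Both spaces fit $(\{i\},\{j\})$ by (6). Each witness has $|S\cup S'|\le2z-1-|T|$, so (7) holds.

By (i) and (8), the overlapping witnesses have at least two different spaces. By (ii), if two of them have different spaces, every edge in the core of either contains the overlap link of the other. In particular, their overlap links differ.

*Case 2-1: there are exactly two such spaces.* Every overlapping core is then a star, so one of $P,Q$ is a single link. Thus $|S\cup S'|\le z+1$. Equality holds by Lemma 2, and so $|T|\le z-2$.

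Suppose a split witness against $\chi$ had $|S\cup S'|=z+1$. By (P1), every $X_i$ with $i\in S\cup S'$ would be injective on $W_\chi$. For any overlapping witness against $\varphi$ and any edge $ij$ of its core, (6) would give

$$\dim W_\chi=\operatorname{rank}E_{ij}=\dim W_\varphi .$$

By (i), $W_\chi$ would equal both spaces, which is impossible. Hence split witnesses have $|S\cup S'|\ge z+2$, and they too have $|T|\le z-2$.

Every $W_\chi$ contains one of the two spaces. So one of these lies in $W_\chi$ for at least $\ell$ signals $\chi$, and its nonzero vectors violate (P3).

*Case 2-2: there are at least three such spaces.* Take three overlapping witnesses with different spaces. Their overlap links are distinct, and each core is the single edge joining the other two overlap links. Every edge of $H$ avoids one of the three links, so $H$ is the triangle on them. These witnesses have $|S|=2$ and $|S\cup S'|=3$, which forces $z=2$. Since cores are bipartite, every witness overlaps at a vertex of the triangle. It has $|S|+|S'|=4$, so $T=\emptyset$. The last assertion follows from (ii). ∎

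### C. The triangle

We exclude the remaining configuration by choosing a different scheme. The argument rests on a fact about hexagons.

**Lemma 6.** *Let $\Phi_1,\dots,\Phi_6$ be real matrices with two rows and the same product $\Phi_j\Phi_j^T$, and put $\Phi_7=\Phi_1$. Suppose the columns of $\Phi_{j+1}-\Phi_j$ are multiples of $(\cos\omega_j,\sin\omega_j)^T$, where $0\le\omega_1<\dots<\omega_6<\pi$. Then all the $\Phi_j$ are equal.*

*Proof.* Append the same $2\times2$ identity block to every matrix, so that $\Phi_1$ has rank two. Let $\kappa_j=(-\sin\omega_j,\cos\omega_j)$, and put

$$u_j=\kappa_j\Phi_j=\kappa_j\Phi_{j+1},\qquad u_j^0=\kappa_j\Phi_1 .$$

Then $u_1=u_1^0$ and $u_6=u_6^0$. For $j\le5$, the vectors $u_j$ and $u_{j+1}$ both come from $\Phi_{j+1}$. They therefore have the same lengths and angle as $u_j^0$ and $u_{j+1}^0$.

The directions of the $u_j^0$ lie in order on a great-circle arc shorter than $\pi$. The directions of the $u_j$ form a spherical path with the same endpoints and the same step lengths. Since that arc is the unique shortest path, $u_j=u_j^0$ for all $j$. For $j\ge2$, the matrices $\Phi_j$ and $\Phi_1$ thus agree under the independent forms $\kappa_{j-1}$ and $\kappa_j$. ∎

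The order of slopes needed in Lemma 6 depends on which signals fail on which edges. We therefore use indeterminate coefficients, and substitute real values only after the failure is given.

**Lemma 7.** *Let $z=2$, $k\ge3$, $a>2c$ and $0<R<R_k$. There is an admissible scheme of rate $R$ for which the configuration of Lemma 5 cannot occur.*

*Proof.* **Parameters.** Put $\gamma=mc$, so that

$$\Gamma=\min\{(k-1)\gamma,\ 2(a-c),\ a+(\ell-1)\gamma\}.$$

If $k\gamma\le2a$, set $h=\gamma$, $p_1=0$ and $p_2=k\gamma/2$. Otherwise set

$$h=2a-\Gamma,\qquad p_1=\min\{a,\gamma-h\},\qquad p_2=a-p_1 .$$

In the latter case each term defining $\Gamma$ is at least $2a-\gamma$, so $2c\le h\le\gamma$. In both cases put $p_4=a-p_1-p_2$ and $p_0=\gamma-h-p_1$. These numbers are nonnegative and satisfy

$$p_0+p_1\le(m-2)c,\qquad p_0\le(m-4)c,\qquad p_0p_2=0,\tag{9}$$

$$p_2\le kh/2+(\ell-2)p_1.\tag{10}$$

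For (9), use $h\ge2c$ and note that $p_0>0$ forces $p_1=a>2c$. Inequality (10) is immediate unless $k\gamma>2a$ and $p_1=\gamma-h$. In that case it reads $\Gamma\le a+(\ell-1)\gamma$ for even $k$, and $\Gamma\le(k-1)\gamma$ for odd $k$.

Since $R_k$ is continuous and homogeneous in $(a,c)$, we may decrease $a$ and $c$ slightly to rational values and rescale. We can thus assume that $a,c,h/2$ and all $p_j$ are integers.

**Construction.** Let $F$ be the field of complex rational functions in $\theta_1,\dots,\theta_n$ and the further indeterminates introduced below. A *$j$-row* is a vector $\xi\in F^n$ with $\sum_i\theta_i^r\xi_i=0$ for $0\le r<j$. The $j$-rows supported on $s$ given positions form a space of dimension $\max\{s-j,0\}$.

A vector $v$ consists of $p_j$ $j$-rows for $j=1,2,4$, together with $p_0$ *free symbols* in $F$. Such vectors form a space of dimension

$$d_0=(n-4)a+\gamma+2(p_1+p_2)-h\ge R_k .$$

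Upstream link $i$ carries the $i$th entries of the $a$ rows.

By (10), the 1-rows and 2-rows can be distributed among the following blocks, padding with zero rows where necessary:

- $h/2$ blocks of type I, each with $k$ 2-rows;
- $p_1$ blocks of type II, each with one 1-row and $\ell-2$ 2-rows.

For each signal, a type I block has two *hash forms* and a type II block has one. A hash form is a linear form in the entries of its block, with new indeterminates as coefficients. Let $g_\varphi(v)\in F^\gamma$ list the $h+p_1$ hash values for $\varphi$ and the free symbols. The downstream links carry $\Lambda_\varphi g_\varphi(v)$, cut into $m$ pieces of length $c$. Here $\Lambda_\varphi$ is a $\gamma\times\gamma$ matrix of new indeterminates.

To obtain a scheme, fix a basis of the $d_0$-dimensional space whose entries are integer polynomials. Allow as coefficients the polynomials of degree less than $\Delta$ in each of the $\nu$ indeterminates. This gives $d=d_0\Delta^\nu$. Every link entry has degree less than $\Delta+\Delta_0$ in each indeterminate, for a constant $\Delta_0$. Listing coefficients gives integer matrices $X_i$ and $Y_{\varphi,e}$ with $\lambda=(\Delta+\Delta_0)^\nu$. For large $\Delta$, this is a scheme of rate $R$.

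**Admissibility.** A homogeneous linear system with polynomial coefficients has no nonzero solution over $F$ if it has none after some substitution. In particular, $r$ hash forms of a block are jointly injective on any subspace of dimension at most $r$ defined over $\mathbb C(\theta)$. Also, every square submatrix of $\Lambda_\varphi$ is nonsingular. The first inequality of (9) therefore gives

$$\text{if all 2-rows of }v\text{ vanish and }t_\varphi(v)\le2,\text{ then }g_\varphi(v)=0.\tag{11}$$

The 4-rows of a vector vanish whenever its support has at most four links.

(P1). Suppose $s(v)+t_\varphi(v)\le4$. If $s(v)\le1$, all rows vanish, and the free symbols vanish because $p_0\le(m-4)c$. If $s(v)=2$, then (11) applies. Each 1-row lies on a fixed line, and its hash value forces it to vanish, a contradiction. So light vectors have $s(v)\ge3$, as required.

(P3). The block vectors supported on three given links form a space of dimension $k$ for type I and $\ell$ for type II. If $g_\varphi(v)=0$ for $\ell$ signals, there are $2\ell\ge k$ and $\ell$ vanishing hash forms, respectively. The free symbols also vanish, so $v=0$.

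(P2). Suppose $v$ is light for all signals. If $s(v)=4$, then every $g_\varphi(v)$ vanishes. The block dimensions are now $2k$ and $2\ell-1\le k$, so $v=0$, a contradiction.

If $s(v)=3$, each signal has at most one exceptional downstream link. Fix the support and these links. Choose four disjoint groups of $c$ hash coordinates, which is possible since $h+p_1\ge4c$. Substitute for each $\Lambda_\varphi$ a permutation matrix that places one group on the exceptional link, using each group at most $\lceil k/4\rceil$ times. The resulting system makes each coordinate of $g_\varphi(v)$ vanish for at least $k-\lceil k/4\rceil\ge\ell$ signals. As in (P3), it has only the zero solution.

(P4). Suppose $\sigma(\Pi)\le4$. First, no nonzero $u\in\Pi$ has $s(u)\le1$. Such a vector would consist of free symbols only, so $p_0>0$ and $p_2=0$. By the hypothesis of (P4), $v$ and $v'$ would span $\Pi$. But their free symbols vanish by (11).

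Since $s(v)\ge3$, the space $\Pi$ is supported on three or four links. We claim that all 2-rows vanish on $\Pi$. We also claim that any given 1-row of $v$ and of $v'$ has the form $\Psi\zeta$ and $\Psi'\zeta$, where $\zeta\in F^2$ and $\Psi,\Psi'$ are constant complex $n\times2$ matrices of rank two.

If there are three links $i,j,o$, we may assume that $X_i$ and $X_j$ have rank one on $\Pi$. Their kernels in $\Pi$ are distinct by the preceding observation. So $\Pi$ has a basis supported on $\{j,o\}$ and $\{i,o\}$. The 2-rows of these basis vectors vanish, and their 1-rows are multiples of $\mathbf e_j-\mathbf e_o$ and $\mathbf e_i-\mathbf e_o$. Each of $v,v'$ involves both basis vectors, which proves the claim.

If there are four links, each has rank one. There are nonzero complex linear forms $\eta_i$ on $\Pi$ such that the $i$th entry of a given row of $u\in\Pi$ is $\xi_i\eta_i(u)$, with $\xi_i\in F$. No three $\eta_i$ are proportional, so they split into two bases of $\Pi^*$. For a 2-row,

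$$\sum_i\xi_i\eta_i=\sum_i\theta_i\xi_i\eta_i=0 .$$

Substituting $\theta_i=0$ on one basis and $\theta_i=1$ on the other shows that this system forces $\xi=0$. For a 1-row, $\xi$ lies in the two-dimensional solution space of $\sum_i\xi_i\eta_i=0$. The map $\xi\mapsto(\xi_i\eta_i(v))_i$ is injective there, because at most one $\eta_i(v)$ is zero. The same holds for $v'$, which proves the claim.

Now (11) gives $g_\varphi(v)=g_\psi(v')=0$. In each type II block this yields two equations for $\zeta$. The two hash forms have independent indeterminate coefficients, so the determinant is nonzero and $\zeta=0$. Hence $s(v)=0$, a contradiction.

**Exclusion of the triangle.** Suppose the configuration of Lemma 5 occurs on links $1,2,3$, with indices taken modulo $3$. Let $k_o$ witnesses overlap at $o$. Their common space is killed by the corresponding $k_o$ maps $g_\varphi$. Thus $\sum_ok_o=k$, and (P3) gives $1\le k_o\le\ell-1$.

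Choose one witness $(w_o,w'_o)$ for each $o$, with $S(w_o)=\{o,o+1\}$ and $S(w'_o)=\{o,o-1\}$. Put

$$\delta_o=w_o-w'_o,\qquad\varepsilon_o=w'_{o+1}-w_o .$$

Then $\sum_o(\delta_o+\varepsilon_o)=0$, and the columns of $\varepsilon_o$ are supported on $\{o,o+1\}$. We show that $\delta_1$ vanishes in every block. Its nonzero columns would then be light vectors with empty support, contradicting (P1).

In a type I block the $\varepsilon_o$ vanish, so $\delta_1+\delta_2+\delta_3=0$. The columns of $\delta_o$ lie in the kernel of $2k_o$ hash forms on a $k$-dimensional space. The three kernels have dimensions $k-2k_o$, which sum to $k$. They are independent for a suitable substitution, and hence over $F$. So each $\delta_o$ vanishes in this block.

Consider a type II block. If $k$ is even, discard one form from a class with $k_o\ge2$. We may then assume $\sum_ok_o=2\ell-1$. The entries of the block are polynomials, so it suffices to prove that they vanish on a nonempty open set of real substitutions.

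For distinct real $\theta_i$, the real block vectors supported on $\{1,2,3\}$ form a space $\mathcal B=\mathcal B_0\oplus\mathbb R^{\ell-2}$. Here $\mathcal B_0$ is the plane of the 1-row, and each 2-row is represented by its first entry. The columns of $\varepsilon_o$ lie on the line $\mathcal L_o\subset\mathcal B_0$ spanned by $\mathbf e_o-\mathbf e_{o+1}$. The columns of $\delta_o$ lie in the kernel $\mathcal N_o\subset\mathcal B$ of $k_o$ hash forms.

Choose the coefficients of these forms so that $\mathcal N_o=\mathcal L'_o\oplus\mathcal K_o$, where

- $\mathcal L'_1,\mathcal L_1,\mathcal L'_2,\mathcal L_2,\mathcal L'_3,\mathcal L_3$ are distinct lines of $\mathcal B_0$ in this cyclic order;
- $\dim\mathcal K_o=\ell-1-k_o$ and $\mathcal B=\mathcal B_0\oplus\mathcal K_1\oplus\mathcal K_2\oplus\mathcal K_3$.

This is possible because the dimensions of the $\mathcal K_o$ sum to $\ell-2$. For all nearby substitutions, we can still choose subspaces $\mathcal K_o\subset\mathcal N_o$ of these dimensions giving such a direct sum. The associated projection $\pi$ onto $\mathcal B_0$ maps the $\mathcal N_o$ onto lines in the same cyclic order.

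Extend $\pi$ linearly to the whole block. Substitution followed by $\pi$ is a real linear map from $\mathbb R^d$ to a plane. Since all codewords have Gram matrix $G$, the images of $w'_1,w_1,w'_2,w_2,w'_3,w_3$ satisfy Lemma 6 in suitable coordinates. They are therefore equal. In this block, it follows that $\varepsilon_o=0$ and that the columns of $\delta_o$ lie in $\mathcal K_o$. Now $\sum_o\delta_o=0$ forces each $\delta_o$ to vanish. ∎

## VII. Decoding

We can now complete the proof of Theorem 1. Fix $0<R<R_k$.

If $z\ne2$ or $k\le2$, use the scheme of Lemma 1. If $z=2$, $k\ge3$ and $a\le2c$, then $R_k=R_2$, so use that scheme with only two signals. In the remaining case use the scheme of Lemma 7. By Lemmas 5 and 7, for every $y$ node $A$ can choose a signal $f(y)$ against which there is no witness.

The sink outputs a codeword that explains its observation with at most $z$ corrupted links. Suppose two codewords $w\ne w'$ both do so.

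Node $B$ receives the same signal $\varphi$ in the two explanations. This is clear if neither corrupts the feedback link. Otherwise they together corrupt at most $2z-1<m$ downstream links, and a link corrupted in neither displays the signal. It follows that every link $e$ with $Y_{\varphi,e}w\ne Y_{\varphi,e}w'$ is corrupted in at least one explanation.

**Case 1: at least one explanation leaves the feedback link intact.** Then $\varphi=f(y)$. The links of $S(w)$ and $S(w')$ are corrupted in the respective explanations. Thus $(w,w')$ is a witness against $f(y)$, a contradiction.

**Case 2: both explanations corrupt the feedback link.** Together they corrupt at most $2z-2$ other links. A nonzero column $v$ of $w-w'$ then has $s(v)+t_\varphi(v)\le2z-2$, contrary to (P1).

The code is therefore $z$-error correcting. Letting $q\to\infty$ in (4), and then $R\to R_k$, gives $C_k\ge R_k$. Together with Theorem 2, this proves Theorem 1. ∎

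## References

[1] R. W. Yeung and N. Cai, "Network error correction, part I: Basic concepts and upper bounds," *Communications in Information and Systems*, vol. 6, no. 1, pp. 19–36, 2006.

[2] N. Cai and R. W. Yeung, "Network error correction, part II: Lower bounds," *Communications in Information and Systems*, vol. 6, no. 1, pp. 37–54, 2006.

[3] S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, "Network error correction with unequal link capacities," *IEEE Transactions on Information Theory*, vol. 57, 2011. arXiv:1011.3870.

[4] T. Ho, S. Kim, Y. Yang, M. Effros, and A. S. Avestimehr, "On network error correction with limited feedback capacity," in *Information Theory and Applications Workshop*, 2011.

[5] Y. Yang, T. Ho, and W. Huang, "Network error correction with limited feedback capacity," arXiv:1312.3823, 2013.

[6] O. Kosut, L. Tong, and D. Tse, "Polytope codes against adversaries in networks," arXiv:1112.3307, 2011.

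[7] A. Orlitsky, "Worst-case interactive communication I: Two messages are almost optimal," *IEEE Transactions on Information Theory*, vol. 36, 1990.

[8] S. R. Blackburn and P. R. Wild, "Optimal linear perfect hash families," *Journal of Combinatorial Theory, Series A*, vol. 83, 1998.

[9] C. Shangguan and I. Tamo, "Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius," in *ACM Symposium on Theory of Computing*, 2020.

[10] M. Gupta, V. Guruswami, and R. Y. Zhang, "Binary error-correcting codes with minimal noiseless feedback," arXiv:2212.05673, 2022.

[11] E. Ruzomberka, Y. Jang, D. J. Love, and H. V. Poor, "Adversarial channels with O(1)-bit partial feedback," arXiv:2305.14541, 2023.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences*, vol. 32, 1946.

[13] X. Fan, O. Kosut, and A. B. Wagner, "Variable packet-error coding," *IEEE Transactions on Information Theory*, vol. 64, 2018.

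[14] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, 2016.

[15] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Transactions on Information Theory*, vol. 54, 2008.

[16] X. Wei and G. Ge, "Separating hash families with large universe II," arXiv:2610.41353, 2026.
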